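\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Pu}{P_{\mathrm{u}}}
\newcommand{\hmu}{\hat{\mu}}

\begin{document}
\title{Characterization of Perceptual Reconstruction for Finite Channels with Unknown Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal estimators for the distortion-perception (DP) tradeoff are computed from the law of the source, which is seldom known. Universal denoising shows that minimal distortion does not require this knowledge. We determine when the same is true of perception, for stationary sources, finite memoryless channels and the Wasserstein-$1$ index on whole signals. Suppose that real and restored signals are inspected through a second channel, the \emph{viewer}. We prove that a single estimator attains perfect perception for all stationary ergodic sources if and only if the measurement channel is less noisy than the viewer, in the sense of K\"orner and Marton. For symmetric channels with error probabilities $p$ and $v$, the best perception index that can be guaranteed is exactly $(p-v)_+$. Thus, for a noiseless viewer, no estimator improves on returning the noisy measurement in the worst case. The converse holds even with $\exp(n^\gamma)$ noisy training signals of length $n$, for any $\gamma<1$, on a family of sources for which $n^{o(1)}$ clean signals suffice. In contrast, for finitely determined sources and invertible channels, we show that the entire DP function is attained without knowledge of the source.
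\end{abstract}

\section{Introduction}

A restoration algorithm is judged both by its error and by how closely its outputs resemble real signals. The conflict between the two goals is quantified by the \emph{distortion-perception (DP) function} \cite{blau}. For finite alphabets, an arbitrary distortion matrix and a Wasserstein-$1$ perception index, Freirich, Weinberger and Meir \cite{fwm} reduced this function and its optimal estimators to linear programs.

The input to these programs is the law of the clean signal. In many applications, only the noise model and the noisy data are available. At the minimal-distortion end of the tradeoff this is no obstacle: given an invertible memoryless channel, the discrete universal denoiser \cite{dude} is asymptotically optimal for every stationary source. One might expect the same of the rest of the curve, since the noisy process determines the law of the clean one.

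In this paper, we show that this expectation is false and find the exact condition under which perfect perception is universally attainable. We allow real and restored signals to be inspected through a memoryless channel $V$, which we call the \emph{viewer}. The usual perception index is the case $V=\id$. Our main result (Theorem~\ref{thm:main}) is that
\begin{center}
\emph{perfect perception is attainable without knowledge of the source\\
if and only if the measurement channel is less noisy than the viewer.}
\end{center}
The condition is weaker than degradation, so it covers viewers whose observations cannot be simulated letter by letter from the measurement. It fails for a noiseless viewer whenever the measurement loses any information.

We give single-letter bounds on the best universal perception index, and they coincide for symmetric channels (Theorem~\ref{thm:sym}). The converse holds for sources with a trivial tail and at all large signal lengths, and it separates clean from noisy training data (Corollary~\ref{cor:clean}). Finally, we show that for finitely determined sources, which include irreducible aperiodic Markov chains and their hidden Markov models, a plug-in version of the program of \cite{fwm} attains the whole DP function (Theorem~\ref{thm:curve}).

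\section{Preliminaries}

\subsection{The distortion-perception tradeoff}

All alphabets are finite, logarithms are natural, and $\|\cdot\|$ is the total variation distance. Channels are stochastic matrices, and act independently on the letters of a word. For an input law $\alpha$, we write $\alpha C$ for the output law of a channel $C$ and $\alpha\otimes C$ for the joint law. The channel $RV$ is $R$ followed by $V$. The entropy of a law $\alpha$ is $H(\alpha)$, which is a random variable when $\alpha$ is random.

Distortion matrices $d$ and metrics $h$ take values in $[0,1]$, and are extended to words by averaging over the coordinates. We denote by $W_h$ the Wasserstein-$1$ distance induced by $h$, and by $W\geq W_h$ the one induced by the normalized Hamming metric. Both are jointly convex. By Kantorovich duality, $W_h(\alpha,\beta)$ is the maximum of $\EE_\alpha f-\EE_\beta f$ over $1$-Lipschitz functions $f$.

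Let $X^n\sim\alpha$ be a word in $\X^n$, and let $Y^n\in\Y^n$ be its measurement through $C$. We discard output letters that no input can produce. An estimator is a stochastic map from $Y^n$ to $\hat X^n\in\X^n$. The DP function of \cite{fwm}, for the alphabet $\X^n$, is
\begin{equation}
D(P;\alpha)=\min_{p_{\hat X^n|Y^n}}\left\{\EE\, d(X^n,\hat X^n)\;:\;W_h(p_{\hat X^n},\alpha)\leq P\right\}.
\label{eq:dp}
\end{equation}
We write $D^*(\alpha)=D(1;\alpha)$ for the minimal distortion, and $h_{\min}$ for the smallest distance between distinct letters.

\begin{proposition}
\label{prop:lip}
For $P\geq0$ and $\varepsilon>0$, we have $D(P;\alpha)\leq D(P+\varepsilon;\alpha)+\varepsilon/h_{\min}$.
\end{proposition}
\begin{proof}
Let $\hat X^n$ be optimal at $P+\varepsilon$. Generate from it a word $\tilde X^n\sim\alpha$ with $\EE h(\hat X^n,\tilde X^n)\leq P+\varepsilon$. Output $\tilde X^n$ with probability $\varepsilon/(P+\varepsilon)$, and $\hat X^n$ otherwise. The new index is at most $P$. The two words differ in an expected fraction of at most $(P+\varepsilon)/h_{\min}$ of the letters, which gives the bound on the distortion.
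\end{proof}

We use two standard inequalities \cite{marton,rs}. If $\beta$ is a product law on words of length $n$, $\alpha$ is any law, and $f$ is $1$-Lipschitz for $h$, then
\begin{align}
W(\alpha,\beta)&\leq\sqrt{\KL(\alpha\,\|\,\beta)/(2n)}, \label{eq:marton}\\
\log\EE_\beta\, e^{t f}&\leq t\,\EE_\beta f+t^2/(8n),\qquad t\in\mathbb R. \label{eq:mcd}
\end{align}

\subsection{Less noisy channels and stationary sources}

Let $C:\X\to\Y$ and $V:\X\to\Z$ be channels. We say that $C$ is \emph{less noisy} than $V$, and write $C\succeq V$, if $I(U;Y)\geq I(U;Z)$ for every Markov chain $U-X-(Y,Z)$ with finite-valued $U$ \cite{km}. This order has an equivalent description by divergences, and is preserved under products \cite{km,mp,pw17}. Namely, $C\succeq V$ implies
\begin{equation}
\KL(\alpha V\,\|\,\beta V)\leq \KL(\alpha C\,\|\,\beta C)\quad\text{for all $n$ and all laws $\alpha,\beta$ on $\X^n$.}
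\label{eq:ln}
\end{equation}

For a stationary source $\mu$, let $\mu_n$ be the law of $X^n$ and let $\bar H=\lim H(\mu_n)/n$. An ergodic source is \emph{finitely determined} if every sequence of ergodic sources that converges to it in all finite marginals and in entropy rate also converges to it in Ornstein's distance. The latter is the minimum of $\Pr\{X_0\neq X_0'\}$ over stationary couplings. These sources are exactly the stationary codings of i.i.d.\ processes \cite[Ch.~IV]{shields}. They form a subclass of the \emph{K-processes}, which are the sources with a trivial tail $\sigma$-field. K-processes are mixing, hence ergodic.

\subsection{Related work}

The characterizations of the DP function in \cite{fwm,fmm} assume a known source. For i.i.d.\ latent variables and squared error, denoising under a constraint on the marginal law was studied in \cite{gts}, and \cite{jis} obtained rates for its empirical Bayes version. Our estimators are also of empirical Bayes type, and use the maximum likelihood prior of \cite{kw}.

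For sources with memory, the closest works concern compression-based denoising \cite{donoho,wo,sow}. There, a good lossy code behaves as a posterior sampler in terms of empirical distributions of fixed order. A perception-constrained variant appears in \cite{nnb}, and learning from noisy data alone is surveyed in \cite{td}. The constraint in \eqref{eq:dp} concerns the law of the whole signal, and our results show that it behaves differently from fixed-order statistics.

Ornstein and Weiss \cite{ow} proved that finitely determined sources can be learned in Ornstein's distance from one clean sample path, and that general ergodic sources cannot. One step in our proof of Theorem~\ref{thm:curve} is a noisy version of their positive result. Their negative result does not apply to our problem, since a clean sample path is itself a perfect reconstruction.

Our converse combines wiretap coding \cite{ck}, polynomial secret sharing \cite{shamir}, the Johnson bound \cite{guru}, and the random spacers of Ornstein and Shields \cite{os}. In the direct part, the use of noise to pass from Wasserstein distance to divergence is in the spirit of \cite{pw16}. Other descriptions of the less noisy order can be found in \cite{mp}. We are not aware of an earlier one in terms of transport distances or universal estimation.

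\section{Problem formulation}

We fix a measurement channel $C:\X\to\Y$, a viewer $V:\X\to\Z$, and a metric $h$ on $\Z$. The perception index of a reconstruction is $W_h(p_{\hat X^n}V,\mu_nV)$. A \emph{universal estimator} is a sequence of stochastic maps from $\Y^n$ to $\X^n$ that does not depend on $\mu$. The best perception index that can be guaranteed is
\begin{equation}
\Pu=\inf_{\text{universal estimators}}\ \ \sup_{\mu\text{ stationary ergodic}}\ \ \limsup_{n\to\infty}\,W_h(p_{\hat X^n}V,\mu_nV).
\label{eq:pu}
\end{equation}
An estimator that knows $\mu$ attains the index $0$ by posterior sampling. Hence $\Pu$ is entirely the cost of not knowing the source.

We compare $\Pu$ with two single-letter quantities. The first is a minimum over channels $R:\X\to\X$,
\begin{equation}
\overline P=\min_{R\,:\,C\succeq RV}\ \max_{x\in\X}\,W_h\big((RV)(\cdot|x),V(\cdot|x)\big).
\label{eq:up}
\end{equation}
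Any $R$ with a constant output is feasible. For the second, take a law $p_{UX}$ with finite-valued $U$, where $\U$ is the support of $U$. Let $Y$ and $Z$ be the outputs of $C$ and $V$ on $X$. For a law $Q$ on $\U\times\Z$, let $I(Q)$ be its mutual information, and let
\[
c(Q)=\sum_{u\in\U}Q_U(u)\,W_h\big(Q(\cdot|u),p_{Z|U}(\cdot|u)\big).
\]
The function $c$ is continuous. We define
\begin{equation}
\Delta(p_{UX})=\min\{c(Q)\,:\,Q_U=p_U,\ I(Q)\leq I(U;Y)\},\qquad
\underline P=\sup_{p_{UX}}\Delta(p_{UX}).
\label{eq:low}
\end{equation}

\begin{proposition}
\label{prop:zero}
If $C\succeq V$ then $\overline P=0$. Otherwise, $\underline P>0$.
\end{proposition}
\begin{proof}
In the first case, take $R=\id$. In the second, choose $p_{UX}$ with $I(U;Z)>I(U;Y)$. The only $Q$ with $Q_U=p_U$ and $c(Q)=0$ is $p_{UZ}$, and it lies outside the compact feasible set in \eqref{eq:low}.
\end{proof}

\section{Plug-in formulation}
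\label{sec:plugin}

Let $k=\lceil\sqrt{\log n}\,\rceil$, and divide the signal into $N=\lfloor n/k\rfloor$ blocks of length $k$. The remaining letters are reconstructed arbitrarily. They affect distortion and perception by at most $k/n$, so we assume below that $n=Nk$.

Let $\tau_{XY}$ be the joint empirical law of the $N$ pairs of clean and noisy blocks, with marginals $\tau_X$ and $\tau_Y$. Only $\tau_Y$ is observed. As a function of $\tau_Y$, we choose
\begin{equation}
\hmu\in\mathop{\mathrm{argmax}}_{\alpha\text{ a law on }\X^k}\ \sum_{y\in\Y^k}\tau_Y(y)\log(\alpha C)(y).
\label{eq:ml}
\end{equation}
Every observed block has positive probability under $\hmu C$. We consider two estimators, each of which treats the blocks with independent randomness. The \emph{plug-in sampler} draws each block from its posterior under $\hmu\otimes C$. The \emph{plug-in DP estimator} applies to each block an optimal solution of the linear program $D(P;\hmu)$.

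For a general stationary source, we have no guarantee that $\hmu$ is close to $\mu_k$. The next lemma takes the place of such a guarantee. We call $C$ \emph{invertible} if its rows are linearly independent.

\begin{lemma}
\label{lem:ml}
For every stationary source,
\begin{equation}
\EE\,\KL\big(p_{Y^n|\tau_Y}\,\big\|\,(\hmu C)^{\otimes N}\big)=o(n).
\label{eq:mlkl}
\end{equation}
If $C$ is invertible, then also $\EE\|\tau_{XY}-\hmu\otimes C\|\to0$.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:mlkl} equals $\EE[-\log(\hmu C)^{\otimes N}(Y^n)]-H(Y^n|\tau_Y)$. By \eqref{eq:ml}, the first term does not decrease when $\hmu$ is replaced by $\mu_k$. Since $\tau_Y$ takes at most $(N+1)^{|\Y|^k}$ values, the left side is at most
\[
NH(\mu_kC)-H(\mu_nC)+|\Y|^k\log(N+1).
\]
This is $o(n)$, because $H(\mu_kC)/k$ and $H(\mu_nC)/n$ have the same limit.

Given $X^n$, the law $\tau_{XY}$ has mean $\tau_X\otimes C$, and the variance of each entry is at most its mean divided by $N$. Bounding $\KL$ by $\chi^2$ gives
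\[
\EE\,\KL(\tau_{XY}\,\|\,\tau_X\otimes C)\leq(|\X||\Y|)^k/N.
\]
By \eqref{eq:ml}, $\KL(\tau_Y\|\hmu C)\leq\KL(\tau_Y\|\tau_XC)$, so the same bound holds for both of these divergences. By Pinsker's inequality, $\EE\|\tau_{XY}-\tau_X\otimes C\|$ and $\EE\|\hmu C-\tau_XC\|$ are at most $e^{O(k)}/\sqrt N$. The $k$-th tensor power of a right inverse of $C$ has norm $e^{O(k)}$. Hence $\EE\|\hmu-\tau_X\|\leq e^{O(k)}/\sqrt N\to0$, and the claim follows.
\end{proof}

\begin{proposition}
\label{prop:sampler}
For every stationary source, the output $\tilde X^n$ of the plug-in sampler satisfies
\[
W(p_{\tilde X^n}C,\mu_nC)\to0.
\]
If $C$ is invertible and $d$ is a metric, then also $\limsup_n\EE d(X^n,\tilde X^n)\leq2\lim_nD^*(\mu_n)$.
\end{proposition}
\begin{proof}
Blockwise posterior sampling turns the law $(\hmu C)^{\otimes N}$ into the joint law $\hmu^{\otimes N}\otimes C$. Thus \eqref{eq:mlkl} gives $\EE\,\KL(p_{\tilde X^nY^n|\tau_Y}\|\hmu^{\otimes N}\otimes C)=o(n)$. By the chain rule,
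\[
\EE\,\KL\big(p_{Y^n|\tilde X^n,\tau_Y}\,\big\|\,C(\cdot|\tilde X^n)\big)=o(n).
\]
The second argument is a product law. By \eqref{eq:marton} and Jensen's inequality, the expected $W$-distance between the two arguments vanishes. Their averages are $\mu_nC$ and $p_{\tilde X^n}C$, so the first claim follows from convexity.

Under any prior $\alpha$, posterior sampling has distortion at most $2D^*(\alpha)$, by the triangle inequality through a minimal-distortion estimate. By Lemma~\ref{lem:ml}, the distortion of the sampler is therefore at most $2\EE D^*(\hmu)+o(1)$. The function $D^*$ is concave and $1$-Lipschitz in total variation, and $\EE\tau_X=\mu_k$. Hence
\[
\EE D^*(\hmu)\leq\EE D^*(\tau_X)+o(1)\leq D^*(\mu_k)+o(1).
\]
Finally, $D^*(\mu_k)$ converges because $kD^*(\mu_k)$ is subadditive.
\end{proof}

\section{Main results}

\subsection{Universal perception and the less noisy order}

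\begin{theorem}
\label{thm:main}
For all finite channels $C,V$ and every metric $h$,
\[
\underline P\leq\Pu\leq\overline P.
\]
In particular, $\Pu=0$ if and only if $C\succeq V$. In that case, the perception index of the plug-in sampler vanishes for every stationary source.
\end{theorem}

Proposition~\ref{prop:sampler} settles the viewer $V=C$. To reach other viewers, we must transfer closeness in $W$ from one channel to another, although the hypothesis \eqref{eq:ln} concerns only divergences. A little added noise turns a small transport distance into a small divergence. The way back requires concentration of measure, which a general source lacks. We obtain it for one test function at a time, by conditioning on the mean of that function given the clean signal. This conditioning costs only $\log(n+1)$ nats.

\begin{lemma}
\label{lem:transport}
Let $C\succeq V$ and $\rho=\min_y|\X|^{-1}\sum_xC(y|x)$. For laws $\alpha,\beta$ on $\X^n$, put
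\[
\varepsilon=W(\alpha C,\beta C)+\sqrt{\log(n+1)/(2n)}.
\]
Then, for every $\eta\in(0,1)$,
\[
W_h(\alpha V,\beta V)\leq2\eta+\sqrt{\frac{\varepsilon}{2}\log\frac1{\eta\rho}}+\frac1n.
\]
\end{lemma}
\begin{proof}
Let $A$ be the channel on $\X$ that, with probability $\eta$, replaces its input by a uniform letter. Let $B$ be the channel on $\Y$ that, with probability $\eta$, replaces its input by the output of $C$ on a uniform letter. Then $AC=CB$, and every entry of $B$ is at least $\eta\rho>0$.

Fix a $1$-Lipschitz function $f$ on $\Z^n$. After adding a constant, it takes values in $[0,1]$. For $x\in\X^n$, let $g(x)$ be the mean of $f$ under $(AV)(\cdot|x)$. This differs by at most $\eta$ from the mean of $f$ under $V(\cdot|x)$.

Couple words $Y\sim\alpha C$ and $Y'\sim\beta C$ optimally for $W$. Draw $X$ and $X'$ from the respective posteriors, so that $(X,Y)\sim\alpha\otimes C$ and $(X',Y')\sim\beta\otimes C$. Let $S=\lfloor ng(X')\rfloor$, and let $\alpha_s,\beta_s$ be the laws of $X,X'$ given $S=s$.

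Given $S=s$, the word $Y'$ has law $\beta_sC$. For $Y$, we have
\[
\EE\,\KL\big(p_{Y|X,S}\,\|\,C(\cdot|X)\big)=I(Y;S|X)\leq\log(n+1).
\]
By \eqref{eq:marton} and convexity, $\EE W(p_{Y|S},\alpha_SC)\leq\sqrt{\log(n+1)/(2n)}$. Using the coupling of $Y$ and $Y'$ conditionally on $S$, we conclude that
\begin{equation}
\EE W(\alpha_SC,\beta_SC)\leq\varepsilon.
\label{eq:local}
\end{equation}

For two letters $y,y'$, the divergence $\KL(B(\cdot|y)\|B(\cdot|y'))$ is at most $\log(1/\eta\rho)$, and is zero if $y=y'$. We apply \eqref{eq:ln} to $\alpha_sA$ and $\beta_sA$, and then use convexity of $\KL$ along an optimal coupling:
\begin{equation}
K_s\triangleq\KL(\alpha_sAV\,\|\,\beta_sAV)\leq\KL(\alpha_sCB\,\|\,\beta_sCB)\leq nW(\alpha_sC,\beta_sC)\log\frac1{\eta\rho}.
\label{eq:ks}
\end{equation}

The law $\beta_sAV$ is a mixture of product laws, under each of which the mean of $f$ lies in $[s/n,(s+1)/n)$. By \eqref{eq:mcd}, for $t>0$,
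\[
\log\EE_{\beta_sAV}\,e^{tf}\leq t\,(\EE_{\beta_s}g+1/n)+t^2/(8n).
\]
The variational formula for $\KL$ gives $t\,\EE_{\alpha_s}g\leq K_s+\log\EE_{\beta_sAV}\,e^{tf}$. Optimizing over $t$,
\[
\EE_{\alpha_s}g-\EE_{\beta_s}g\leq\sqrt{K_s/(2n)}+1/n.
\]
We average over $s$, using Jensen's inequality, \eqref{eq:local} and \eqref{eq:ks}. Passing from $g$ back to $f$ costs $2\eta$, and Kantorovich duality completes the proof.
\end{proof}

We prove the lower bound in the following stronger form.

\begin{theorem}
\label{thm:converse}
Let $0\leq P<\underline P$ and $0<\gamma<1$. There is a family of K-processes $\mu^s$, with a probability distribution on the index $s$, that has the following properties.
\begin{enumerate}
\item[(a)] Consider any sequence of estimators that receive $Y^n$ and at most $\exp(n^\gamma)$ independent training signals with law $\mu^s_nC$. Then, for almost every $s$,
\[
\liminf_{n\to\infty}W_h(p_{\hat X^n}V,\mu^s_nV)>P.
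\]
\item[(b)] The number of distinct laws $\mu_n^s$ is at most $\exp(n^{o(1)})$.
\end{enumerate}
\end{theorem}

The proof is given in Appendices A and B. A wiretap code attaches to each short block a label that the viewer can see and the measurement almost never reveals. Changing the label requires changing a constant fraction of the letters. One such code is not enough, since its small leak accumulates as $n$ grows. We therefore make the labels the shares of a secret, and repeat this at all scales. Sharing suppresses the leak, while the large distance between different sharings preserves the cost of a wrong label. At every length, some secret remains hidden from the estimator and visible to the viewer.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Theorem~\ref{thm:converse}. For the upper bound, let $R$ be feasible in \eqref{eq:up}, and obtain $\hat X^n$ by passing the output $\tilde X^n$ of the plug-in sampler through $R$. We apply Proposition~\ref{prop:sampler} and then Lemma~\ref{lem:transport} to the pair $C\succeq RV$. Letting $n\to\infty$ and then $\eta\to0$ gives $W_h(p_{\hat X^n}V,\mu_nRV)\to0$. A letter-by-letter coupling gives
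\[
W_h(\mu_nRV,\mu_nV)\leq\max_xW_h\big((RV)(\cdot|x),V(\cdot|x)\big).
\]
Hence $\Pu\leq\overline P$. The remaining claims follow from Proposition~\ref{prop:zero} and the choice $R=\id$.
\end{proof}

\begin{corollary}
We have $C\succeq V$ if and only if $W(\alpha_nC,\beta_nC)\to0$ implies $W_h(\alpha_nV,\beta_nV)\to0$ for all sequences of laws $\alpha_n,\beta_n$ on $\X^n$.
\end{corollary}
\begin{proof}
One direction is Lemma~\ref{lem:transport}. If the implication holds, then Proposition~\ref{prop:sampler} gives $\Pu=0$, so $C\succeq V$.
\end{proof}

\begin{corollary}
\label{cor:clean}
Let $V=\id$ and $0<\gamma<1$, and suppose that some output of $C$ can be produced by two different inputs. Then $\Pu>0$. Moreover, there is a family of K-processes on which $\exp(n^\gamma)$ noisy training signals do not suffice for a vanishing perception index, whereas $n^{o(1)}$ clean signals suffice for index $P+o(1)$ and distortion $D(P;\mu_n)+o(1)$, at every $P\geq0$.
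\end{corollary}
\begin{proof}
For uniform $X$ we have $I(X;Y)<\log|\X|$, so $C\not\succeq\id$ and Theorem~\ref{thm:converse} applies. Given $m$ samples from one of $M$ known laws, the minimum distance estimate has expected total variation error $O(\sqrt{\log(2M)/m})$ \cite{dl}. By part (b), $n^{o(1)}$ clean signals thus yield a law $\alpha$ with $\EE\|\alpha-\mu_n\|\to0$.

Use an optimal estimator for $D(P;\alpha)$. Exchanging the sources $\alpha$ and $\mu_n$ changes the distortion and the index of any fixed estimator by at most $2\|\alpha-\mu_n\|$. Together with Proposition~\ref{prop:lip}, this also gives $D(P;\alpha)\leq D(P;\mu_n)+O(\|\alpha-\mu_n\|)$. The claim follows by averaging over the training data.
\end{proof}

\subsection{Full characterization of symmetric channels}

A symmetric channel with error probability $p\leq1-1/|\X|$ keeps its input with probability $1-p$, and otherwise outputs one of the other letters uniformly.

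\begin{theorem}
\label{thm:sym}
Let $C$ and $V$ be symmetric channels with error probabilities $p$ and $v$, and let $h$ be the Hamming metric. Then
\[
\Pu=(p-v)_+.
\]
\end{theorem}
\begin{proof}
If $v\geq p$, then $V$ is a degraded version of $C$, so $C\succeq V$. Let $v<p$. Then $C=RV$ for a symmetric channel $R$, and this $R$ gives $\overline P\leq p-v$.

For the lower bound, take $U=X$ uniform. Fano's inequality holds with equality for $(X,Y)$. Hence, under any $Q$ that is feasible in \eqref{eq:low}, the two coordinates differ with probability at least $p$. It follows that
\[
c(Q)\geq\frac1{|\X|}\sum_u\big(V(u|u)-Q(u|u)\big)\geq p-v.\qedhere
\]
\end{proof}

For $v=0$, the value $\Pu=p$ is already attained by $\hat X^n=Y^n$. In the worst case, no universal method makes the signal more realistic than it was before restoration.

\begin{remark}
Let $C$ be the binary erasure channel with erasure probability $e$, and let $V$ be binary symmetric. Then $V$ is a degraded version of $C$ exactly when $e\leq2v$, whereas $C\succeq V$ exactly when $e\leq4v(1-v)$ \cite{nair}. By Theorem~\ref{thm:main}, the second threshold is the one for universal perfect perception. For general pairs with $C\not\succeq V$, we obtain only the bounds $0<\underline P\leq\Pu\leq\overline P$, and we do not determine the exact value.
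\end{remark}

\subsection{The entire tradeoff for finitely determined sources}

We now return to the noiseless viewer. By Theorem~\ref{thm:converse}, a trivial tail is not enough to make the DP function universally attainable. Finite determination is enough.

\begin{theorem}
\label{thm:curve}
Let $C$ be invertible, and fix any distortion matrix $d$, metric $h$ and level $P\geq0$. For every finitely determined source, the limit $D(P)=\lim_nD(P;\mu_n)$ exists, and the plug-in DP estimator satisfies
\[
\limsup_{n\to\infty}W_h(p_{\hat X^n},\mu_n)\leq P,\qquad\lim_{n\to\infty}\EE\,d(X^n,\hat X^n)=D(P).
\]
\end{theorem}

The proof is given in Appendix C. Along with each reconstructed block, the linear program supplies a nearby block with law $\hmu$. The concatenation of these auxiliary blocks has the correct local statistics. By Lemma~\ref{lem:ml} it also has the correct entropy, so finite determination makes it close to the source as a whole. The program has $e^{O(\sqrt{\log n})}$ variables, whereas the program \eqref{eq:dp} for the full signal has exponentially many.

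\appendix

We first construct the sources of Theorem~\ref{thm:converse} and prove that theorem. We then prove Theorem~\ref{thm:curve}. For a law $\lambda$ on words, $\lambda^{[m]}$ denotes the law of a subword of $m$ consecutive letters at a uniformly chosen location.

\subsection{Construction of the sources}

Choose $p_{UX}$ and $\delta>0$ such that $\Delta=\Delta(p_{UX})>P+4\delta$. Note that $\delta<1/4$. We start with a wiretap code that has a list property.

\begin{lemma}
\label{lem:inner}
There is an integer $L\geq1$ with the following property. For every $q$, every $\varepsilon_0\in(0,1)$ and all sufficiently large $\ell$, there are laws $\pi_b$ on $\X^\ell$ and $1$-Lipschitz functions $c_0(\cdot,b):\Z^\ell\to[0,1]$, indexed by $q$ labels $b$, such that:
\begin{enumerate}
\item[(i)] $\pi_bC=(1-\varepsilon_0)\nu+\varepsilon_0\nu_b$ for some laws $\nu_b$ and a common law $\nu$;
\item[(ii)] the mean of $c_0(\cdot,b)$ under $\pi_bV$ is at most $\delta$;
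\item[(iii)] for every $z$, at most $L$ labels satisfy $c_0(z,b)<\Delta-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $I=I(U;Y)$. By compactness, there is $\kappa>0$ such that $\|Q_U-p_U\|\leq\kappa$ and $I(Q)\leq I+2\kappa$ imply $c(Q)\geq\Delta-\delta$. For each label, draw $M=\lceil e^{\ell(I+\kappa)}\rceil$ independent codewords from $p_U^{\otimes\ell}$, conditioned on having type within $\kappa$ of $p_U$. Let $\pi_b$ be the output law of $p_{X|U}$ on a uniformly chosen codeword with label $b$.

Let $Q_{u,z}$ be the joint type of two words, and let $c_0(z,b)$ be the minimum of $c(Q_{u,z})$ over the codewords $u$ with label $b$. Replacing $z_i$ by $z_i'$ changes $c(Q_{u,z})$ by at most $h(z_i,z_i')/\ell$. Hence $c_0(\cdot,b)$ is $1$-Lipschitz.

If $Z$ is the output of $p_{Z|U}$ on $u$, then the variance bound for empirical frequencies gives $\EE c(Q_{u,Z})\leq\sqrt{|\U||\Z|/\ell}$. This proves (ii).

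The soft covering lemma \cite{cuff} states that an i.i.d.\ codebook of rate above $I$ produces an output law whose expected total variation distance from $p_Y^{\otimes\ell}$ vanishes. Under a suitable coupling, our conditioning alters each codeword with probability $o(1)$. Therefore $\EE\|\pi_bC-p_Y^{\otimes\ell}\|\to0$. With probability tending to one, we then have
\[
\sum_y\min_b(\pi_bC)(y)\geq1-\sum_b\|\pi_bC-p_Y^{\otimes\ell}\|\geq1-\varepsilon_0.
\]
Taking $\nu$ proportional to $\min_b\pi_bC$ gives (i).

Fix $z$. A codeword $u$ with $c(Q_{u,z})<\Delta-\delta$ has $I(Q_{u,z})>I+2\kappa$. By the method of types, this has probability at most $2(\ell+1)^{|\U||\Z|}e^{-\ell(I+2\kappa)}$ for large $\ell$. The probability that some $z$ has $L+1$ such codewords among all $qM$ is thus at most $|\Z|^\ell e^{-(L+1)\ell(\kappa-o(1))}$. This vanishes for $L=\lceil\kappa^{-1}\log|\Z|\rceil$, which does not depend on $q$ or $\varepsilon_0$. Hence some codebook satisfies (i)--(iii).
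\end{proof}

\emph{Parameters.} Fix an integer $w$ with $w/(w+1)>\gamma$. Starting from $L_0=L$, define for $j\geq0$
\[
\delta_j=\delta2^{-j-1},\quad a_j=\lceil4L_j/\delta_j^2\rceil,\quad L_{j+1}=(j+1)a_j,\quad t_j=a_j^w,\quad N_j=a_j^{w+1}.
\]
Then $a_j\geq16$ and $\log a_j=\Theta(j^2)$. Choose a prime $q$ so large that $q^{2^j}\geq N_j$ for all $j$. Let $\F_j$ be the field with $q^{2^j}$ elements, and fix $N_j$ distinct points $\xi_1,\ldots,\xi_{N_j}$ in it. We identify $\F_{j+1}$ with $\F_j^2$ as a set. Next, choose $\varepsilon_0$ with
\begin{equation}
\log\frac1{\varepsilon_0}\geq1+\sum_{j\geq0}\frac{\log N_j}{t_0\cdots t_{j-1}},
\label{eq:eps0}
\end{equation}
where the series converges. Finally, apply Lemma~\ref{lem:inner} with the label set $\F_0$ and a length $\ell_0\geq1/\delta$, and set
\[
\ell_{j+1}=N_j\ell_j+j,\qquad\theta_i=\sum_{j\geq i}j/\ell_{j+1}.
\]
These choices give
\begin{equation}
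\theta_0\leq\delta,\qquad\theta_i\to0,\qquad\log\ell_j=\Theta(j^3),\qquad\ell_{j+3}=\ell_{j+1}^{1+o(1)}.
\label{eq:growth}
\end{equation}

\emph{Blocks.} The index of the source is a sequence $s=(s_0,s_1,\ldots)$ of independent \emph{secrets}, with $s_j$ uniform on $\F_j$. For fixed $s$, we define random level-$j$ blocks, which have length $\ell_j$ and a label in $\F_j$. A level-$0$ block with label $b$ has law $\pi_b$. To generate a level-$(j+1)$ block with label $b=(b',b'')$, draw independent uniform $r_0,\ldots,r_{t_j-1}\in\F_j$ and form
\begin{equation}
\varphi(\xi)=\sum_{i<t_j}r_i\xi^i+b'\xi^{t_j}+b''\xi^{t_j+1}+s_j\xi^{t_j+2}.
\label{eq:poly}
\end{equation}
Concatenate $N_j$ independently generated level-$j$ blocks, the \emph{children}, with labels $\varphi(\xi_1),\ldots,\varphi(\xi_{N_j})$. Then draw an independent uniform \emph{offset} $o\in\{0,\ldots,j\}$, and place $o$ copies of a fixed filler letter before the concatenation and $j-o$ copies after it.

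By polynomial interpolation, any $t_j$ of the children's labels are independent and uniform, whatever the values of $b$ and $s_j$.

\emph{The source.} Let $\lambda_i$ be the law of a level-$i$ block with a uniform label. It depends only on $s_0,\ldots,s_{i-1}$. In a block of level $J>i$, the level-$i$ blocks cover all but a fraction of at most $\theta_i$ of the positions. Given the offsets above level $i$, each of them has law $\lambda_i$. Hence
\begin{equation}
\|\lambda_J^{[m]}-\lambda_i^{[m]}\|\leq\theta_i+m/\ell_i.
\label{eq:cauchy}
\end{equation}
The limits $\mu_m^s=\lim_J\lambda_J^{[m]}$ therefore exist. They are consistent and shift-invariant, and define a stationary source $\mu^s$. Below, we prove statements about a finite window of $\mu^s$ by placing the window uniformly in a level-$J$ block with a uniform label, and letting $J\to\infty$.

\begin{lemma}
\label{lem:K}
Every $\mu^s$ is a K-process.
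\end{lemma}
\begin{proof}
Fix $m$, levels $i\leq j$ with $\ell_i\geq m$, and $T\geq\ell_{j+1}$. Consider a window with coordinates $-r,\ldots,T+m$. If the coordinate $T+1$ lies in a level-$(j+1)$ block, call this block $\mathcal B$. It lies entirely to the right of the coordinate $0$.

Condition on the location of the window, on all random choices made outside $\mathcal B$ (including its label), and on the offsets of its descendants of levels $i+1,\ldots,j$. This determines $X_{-r}^0$. The offset of $\mathcal B$ is still uniform. Thus, relative to the concatenated children of $\mathcal B$, the coordinate $T+1$ is uniform on an interval of $j+1$ places. Every level-$i$ block of $\mathcal B$ has law $\lambda_i$, independently of this offset. At most $2\ell_i$ places of the interval belong to level-$i$ blocks that it does not contain completely.

The conditional law of $X_{T+1}^{T+m}$ is consequently within $2\ell_i/(j+1)+m/\ell_i+\zeta$ of $\lambda_i^{[m]}$, where $\zeta$ is the conditional probability that $T+1$ lies in no level-$i$ block. When $\mathcal B$ does not exist, this holds trivially with $\zeta=1$. As $J\to\infty$ we have $\EE\zeta\leq\theta_i+o(1)$. Together with \eqref{eq:cauchy}, this shows that under $\mu^s$,
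\[
\EE\big\|p_{X_{T+1}^{T+m}|X_{-r}^0}-\mu_m^s\big\|\leq\frac{2\ell_i}{j+1}+\frac{2m}{\ell_i}+2\theta_i
\]
for every $r$. The right side is arbitrarily small when $i$, and then $j$, are large. By stationarity, every cylinder event is independent of the tail $\sigma$-field of the past, which is therefore trivial.
\end{proof}

\subsection{The converse (proof of Theorem~\ref{thm:converse})}

We first show that the measurement hides the secrets. Define $\varepsilon_{j+1}=(N_j\varepsilon_j)^{t_j}$. Then
\[
\frac{\log(1/\varepsilon_{j+1})}{t_0\cdots t_j}=\frac{\log(1/\varepsilon_j)-\log N_j}{t_0\cdots t_{j-1}},
\]
so \eqref{eq:eps0} gives $\log(1/\varepsilon_j)\geq t_0\cdots t_{j-1}$. Since $\ell_0N_0\cdots N_{j-1}\geq(1-\theta_0)\ell_j\geq\ell_j/2$, we obtain
\begin{equation}
\varepsilon_j\leq\exp\Big(-\big(\ell_j/(2\ell_0)\big)^{w/(w+1)}\Big).
\label{eq:leak}
\end{equation}

\begin{lemma}
\label{lem:hide}
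If $s_i=s_i'$ for all $i<j$, then $\|\mu_n^sC-\mu_n^{s'}C\|\leq n\varepsilon_{j+1}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:inner}(i), the measurement can be generated as follows. Each level-$0$ block is independently declared \emph{exposed} with probability $\varepsilon_0$. If its label is $b$, its output is drawn from $\nu_b$ when it is exposed, and from $\nu$ otherwise. Call a level-$(i+1)$ block exposed if at least $t_i$ of its children are exposed. By a union bound and induction, a level-$i$ block is exposed with probability at most $\varepsilon_i$.

Condition on all offsets and exposures, and on the location of the window. Their joint law does not depend on $s$. We claim that the output law of an unexposed block does not depend on its label. We also claim that at level $i+1$, it depends on $s$ only through $s_0,\ldots,s_{i-1}$.

The first claim holds at level $0$. Consider an unexposed block of level $i+1$. Given their labels, its children have independent outputs, whose laws involve only $s_0,\ldots,s_{i-1}$. By induction, the labels of the unexposed children have no effect. There are fewer than $t_i$ exposed children, so their labels are independent and uniform regardless of the parent's label and of $s_i$. This proves both claims.

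The window meets at most $n$ blocks of level $j+1$. Given their labels these blocks are independent, and the rest of the window consists of fillers. If none of them is exposed, the measurement therefore has the same conditional law under $s$ and $s'$.
\end{proof}

We next show that no word is close to many secrets. For $z\in\Z^{\ell_{j+1}}$, let $z_{o,i}$ be the subword at the location of the $i$-th child under the offset $o$. For $b\in\F_{j+1}$ and $\sigma\in\F_j$, define recursively
\[
c_{j+1}(z,b,\sigma)=\min_{o,\varphi}\frac1{\ell_{j+1}}\Big[j+\ell_j\sum_{i=1}^{N_j}c_j\big(z_{o,i},\varphi(\xi_i)\big)\Big],\qquad c_{j+1}(z,b)=c_{j+1}(z,b,s_j).
\]
Here $\varphi$ ranges over the polynomials \eqref{eq:poly} with label $b$ and with $\sigma$ in place of $s_j$. Each filler is charged a cost of $1$. The functions $c_{j+1}(\cdot,b,\sigma)$ are $1$-Lipschitz, take values in $[0,1]$, and depend on $s$ only through $s_0,\ldots,s_{j-1}$. Let $\Delta_0=\Delta-\delta$ and $\Delta_{j+1}=\Delta_j-\delta_j$, so that $\Delta_j\geq\Delta-2\delta$.

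\begin{lemma}
\label{lem:list}
For every $z$, at most $L_{j+1}$ pairs $(b,\sigma)$ satisfy $c_{j+1}(z,b,\sigma)<\Delta_{j+1}$.
\end{lemma}
\begin{proof}
Fix an offset $o$. Suppose that $r\geq1$ pairs attain a value below $\Delta_{j+1}$ with this offset, and choose one witnessing polynomial for each. These polynomials are distinct, so any two agree on at most $t_j+2\leq2N_j/a_j$ points.

Let $\Lambda_i=\{e\in\F_j:c_j(z_{o,i},e)<\Delta_j\}$. By induction, or by Lemma~\ref{lem:inner}(iii) when $j=0$, we have $|\Lambda_i|\leq L_j$. Each chosen polynomial has $\varphi(\xi_i)\in\Lambda_i$ for at least $\delta_jN_j$ indices $i$. Otherwise, its value would be at least $(1-\delta_j)\Delta_j\geq\Delta_{j+1}$.

For $e\in\Lambda_i$, let $m_{i,e}$ count the chosen polynomials with $\varphi(\xi_i)=e$. By the Cauchy--Schwarz inequality,
\[
(r\delta_jN_j)^2\leq\Big(\sum_{i,e}m_{i,e}\Big)^2\leq L_jN_j\sum_{i,e}m_{i,e}^2\leq L_jN_j\Big(rN_j+\frac{2r^2N_j}{a_j}\Big).
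\]
Since $2L_j/a_j\leq\delta_j^2/2$, this yields $r\leq2L_j/\delta_j^2\leq a_j$. There are $j+1$ offsets, and $(j+1)a_j=L_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The sources are K-processes by Lemma~\ref{lem:K}.

(a) For large $n$, let $j=j(n)$ satisfy $\ell_{j+2}\leq n<\ell_{j+3}$. For $\sigma\in\F_j$ and $z\in\Z^n$, define the test function
\[
f_\sigma(z)=\min_{\mathcal I}\Big[1-\frac{\ell_{j+1}}n\sum_{I\in\mathcal I}\big(1-\min_bc_{j+1}(z_I,b,\sigma)\big)\Big],
\]
where $\mathcal I$ ranges over collections of disjoint intervals of length $\ell_{j+1}$ in $\{1,\ldots,n\}$. This is an average cost in which each uncovered position is charged $1$. It is nonnegative and $1$-Lipschitz, and depends on $s$ only through $s_0,\ldots,s_{j-1}$.

If $f_\sigma(z)<\Delta-2\delta$, then $c_{j+1}(z_I,b,\sigma)<\Delta_{j+1}$ for some interval $I$ and label $b$. By Lemma~\ref{lem:list},
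\begin{equation}
\big|\{\sigma:f_\sigma(z)<\Delta-2\delta\}\big|\leq nL_{j+1}\quad\text{for every }z.
\label{eq:few}
\end{equation}

For a real signal, we bound $f_{s_j}$ by using the complete level-$(j+1)$ blocks in the window, with their true labels, polynomials and offsets. Each level-$0$ block has mean cost at most $\delta$, by Lemma~\ref{lem:inner}(ii). Fillers occupy an expected fraction of at most $\theta_0\leq\delta$ of the window. Incomplete blocks occupy at most $2\ell_{j+1}=o(n)$ positions. Hence
\begin{equation}
\EE_{\mu_n^sV}f_{s_j}\leq2\delta+o(1).
\label{eq:real}
\end{equation}

Let $\omega_n^s$ be the law $p_{\hat X^n}V$ when the source is $\mu^s$, and let $s^-=(s_0,\ldots,s_{j-1},0,0,\ldots)$. By Lemma~\ref{lem:hide} and data processing,
\begin{equation}
\|\omega_n^s-\omega_n^{s^-}\|\leq(1+e^{n^\gamma})\,n\,\varepsilon_{j+1}\to0.
\label{eq:blind}
\end{equation}
The limit holds because \eqref{eq:growth} and \eqref{eq:leak} give $\varepsilon_{j+1}\leq\exp(-n^{w/(w+1)-o(1)})$.

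Let $\psi_n(s)$ be the probability, under $\omega_n^{s^-}$, that $f_{s_j}<\Delta-2\delta$. The secret $s_j$ is uniform, and is independent of $\omega_n^{s^-}$ and of the family $(f_\sigma)$. By \eqref{eq:few} and \eqref{eq:growth},
\[
\sum_{n\geq\ell_2}\EE_s\psi_n(s)\leq\sum_{j\geq0}\frac{\ell_{j+3}^2L_{j+1}}{q^{2^j}}<\infty.
\]
Thus $\psi_n(s)\to0$ for almost every $s$. For such $s$, \eqref{eq:blind} gives $\EE_{\omega_n^s}f_{s_j}\geq\Delta-2\delta-o(1)$. Comparing with \eqref{eq:real}, we obtain
\[
\liminf_nW_h(\omega_n^s,\mu_n^sV)\geq\Delta-4\delta>P.
\]

(b) Now let $j$ be minimal with $n\leq\ell_{j+1}$, so that $j=O((\log n)^{1/3})$. A window of length $n$ meets at most two blocks of level $j+1$. Their labels are independent and uniform. For blocks with the same parent, this holds because $t_{j+1}\geq2$. For blocks with different parents, it holds conditionally on the parents' labels. Hence $\mu_n^s$ depends only on $s_0,\ldots,s_j$. These take at most $q^{2^{j+1}}=\exp(n^{o(1)})$ values.
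\end{proof}

\subsection{Finitely determined sources (proof of Theorem~\ref{thm:curve})}

We use the following standard finite-length form of finite determination (cf.\ \cite[Ch.~IV]{shields}), and include its proof. For any law $\lambda$ on $\X^n$ and any $m\leq n$,
\begin{equation}
\frac{H(\lambda)}n\leq\frac{H(\lambda^{[m]})}m+\frac{2m}n\log|\X|.
\label{eq:sub}
\end{equation}
To see this, apply subadditivity to each of the $m$ shifted partitions into $m$-blocks, average, and use concavity of entropy.

\begin{lemma}
\label{lem:fd}
Let $\mu$ be finitely determined, and let $\lambda_n$ be laws on $\X^n$, along a sequence of lengths tending to infinity. If $\lambda_n^{[m]}\to\mu_m$ for every $m$ and $\liminf H(\lambda_n)/n\geq\bar H$, then $W(\lambda_n,\mu_n)\to0$.
\end{lemma}
\begin{proof}
By \eqref{eq:sub}, $H(\lambda_n)/n\to\bar H$. Concatenate independent words with law $\lambda_n$, and shift the result by a uniform phase modulo $n$. This gives an ergodic source with entropy rate $H(\lambda_n)/n$, whose $m$-marginal is within $m/n$ of $\lambda_n^{[m]}$. It therefore has a stationary coupling with $\mu$ in which letters disagree with probability $o(1)$.

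Extend the coupling to include the phase, and condition on a word starting at time $1$. The conditional law of the $\mu$-coordinate is invariant under the $n$-th shift and is absolutely continuous with respect to $\mu$. Since $\mu$ is mixing, this law equals $\mu$. The first $n$ letters thus give a coupling of $\lambda_n$ and $\mu_n$. By stationarity, its expected normalized Hamming distance equals the disagreement probability above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Compose the optimal estimator for $D(P;\hmu)$ with its optimal Wasserstein coupling. This gives a kernel from a noisy block to a pair of blocks $(\hat X,\tilde X)$. Under $\hmu\otimes C$, it satisfies $\tilde X\sim\hmu$ and $\EE h(\hat X,\tilde X)\leq P$. Let $G$ be its part that produces $\tilde X$, so that $\hmu CG=\hmu$.

Applying the kernel to all blocks yields the plug-in DP estimate $\hat X^n$ and an auxiliary word $\tilde X^n$. Given $(X^n,Y^n)$, the expected values of $d$ and $h$ are averages of $[0,1]$-valued functions with respect to $\tau_{XY}$. By Lemma~\ref{lem:ml},
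\begin{equation}
\EE d(X^n,\hat X^n)=\EE D(P;\hmu)+o(1),\qquad\EE h(\hat X^n,\tilde X^n)\leq P+o(1).
\label{eq:perf}
\end{equation}

\emph{Step 1: $W(p_{\tilde X^n},\mu_n)\to0$.} Given $\tau_Y$, the average law of the blocks of $\tilde X^n$ is $\tau_YG$. Lemma~\ref{lem:ml} gives
\[
\EE\|\tau_YG-\tau_X\|\leq\EE\|\tau_Y-\hmu C\|+\EE\|\hmu-\tau_X\|\to0.
\]
Since $\EE\tau_X=\mu_k$, we get $p_{\tilde X^n}^{[m]}\to\mu_m$ for each $m$. By \eqref{eq:mlkl} and data processing, $\EE\,\KL(p_{\tilde X^n|\tau_Y}\|\hmu^{\otimes N})=o(n)$. Therefore
\begin{align*}
H(\tilde X^n|\tau_Y)&=N\,\EE\Big[-\sum_x(\tau_YG)(x)\log\hmu(x)\Big]-o(n)\\
&\geq N\,\EE H(\tau_YG)-o(n)=N\,\EE H(\tau_X)-o(n).
\end{align*}
The last step uses $|H(\alpha)-H(\beta)|\leq\|\alpha-\beta\|\,k\log|\X|+\log2$ for laws on $\X^k$. The type class of $\tau_X$ has at most $e^{NH(\tau_X)}$ elements, and there are $e^{o(n)}$ types. Hence
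\begin{equation}
N\,\EE H(\tau_X)\geq H(\mu_n)-o(n).
\label{eq:type}
\end{equation}
Lemma~\ref{lem:fd} now gives the claim. Together with \eqref{eq:perf}, it proves the bound on the perception index.

\emph{Step 2: $\EE W(\hmu,\mu_k)\to0$.} By the ergodic theorem, $\tau_X^{[m]}\to\mu_m$ in probability for each $m$. By \eqref{eq:sub}, $(H(\tau_X)/k-\bar H)_+\to0$ in probability. The variables $H(\tau_X)/k$ are bounded, and by \eqref{eq:type} their mean is at least $\bar H-o(1)$. Thus $H(\tau_X)/k\to\bar H$ in probability. Applying Lemma~\ref{lem:fd} along almost surely convergent subsequences gives $W(\tau_X,\mu_k)\to0$ in probability, hence in mean. The claim follows from $W(\hmu,\tau_X)\leq\|\hmu-\tau_X\|$.

\emph{Step 3: $\limsup_n\EE D(P;\hmu)\leq\liminf_mD(P;\mu_m)$.} Fix $m$, and take an optimal kernel for $D(P;\mu_m)$, again with an auxiliary output. Apply it independently to the $r=\lfloor k/m\rfloor$ consecutive $m$-blocks of a noisy word of length $k$, and fill the remaining positions with a fixed letter.

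First let the clean word have law $\mu_k$, and let $\lambda_{m,k}$ be the law of the auxiliary output. Each of its $m$-blocks has law $\mu_m$. The channel from a clean block to an auxiliary block preserves $\mu_m$. Data processing relative to $\mu_m^{\otimes r}$ therefore gives
\[
rH(\mu_m)-H(\lambda_{m,k})\leq rH(\mu_m)-H(\mu_{mr}),
\]
so $H(\lambda_{m,k})\geq H(\mu_{mr})$. It follows that
\[
e_m\triangleq\limsup_kW(\lambda_{m,k},\mu_k)\to0\quad\text{as }m\to\infty.
\]
Otherwise, a sequence with $m\to\infty$ and $k/m\to\infty$ would contradict Lemma~\ref{lem:fd}. For the source $\mu_k$, this estimator thus has distortion $D(P;\mu_m)+o(1)$ and index at most $P+e_m+o(1)$.

Now replace $\mu_k$ by $\hmu$. Under an optimal coupling of the two laws, the $m$-blocks that differ cover an expected fraction of at most $mW(\hmu,\mu_k)$ of the positions. On the other blocks, we can use the same channel noise and the same estimator randomness. The distortion and the index therefore change by at most $(m+1)W(\hmu,\mu_k)$. By Step 2 and Proposition~\ref{prop:lip},
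\[
\limsup_n\EE D(P;\hmu)\leq D(P;\mu_m)+e_m/h_{\min}.
\]
Letting $m\to\infty$ gives the claim.

Finally, the plug-in DP estimator has index at most $P+o(1)$. By Proposition~\ref{prop:lip}, its distortion is at least $D(P;\mu_n)-o(1)$. By \eqref{eq:perf} and Step 3, its distortion is at most $\liminf_mD(P;\mu_m)+o(1)$. Hence $D(P;\mu_n)$ converges, and the distortion has the same limit.
\end{proof}

\end{document}
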